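# Meek's conjecture for Bayesian network classifiers with minimal class-focused DAGs

Claude

*Autonomous unpublished manuscript*

## Abstract

A Bayesian network classifier with maximum likelihood parameters can converge to the true class posterior even though its directed acyclic graph (DAG) misrepresents the joint distribution. Discriminative scores accept such structures, but the theory of greedy equivalence search (GES) does not cover them. We ask whether a backward search can be trapped among them, and show that among *minimal class-focused* DAGs (MC-DAGs) it cannot. First, we prove that an MC-DAG which gives the right posterior for all distributions of a true DAG can be reduced to the MC-DAG of that DAG by covered arc reversals and deletions that preserve the posterior. Meek's conjecture is a special case, and the proof does not use it. Second, we deduce that backward search with penalized conditional log-likelihood is consistent. Third, we show that the same structures arise if only Bayes-optimal decisions are required. The reduction fails in the larger space of class-focused DAGs.

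**Keywords:** classification equivalence; greedy equivalence search; discriminative score.

## 1. Introduction

Bayesian network classifiers (Friedman et al., 1997) are often learned by estimating parameters with relative frequencies while choosing arcs with a discriminative score (e.g., Grossman and Domingos, 2004). For generative scores, greedy choice of arcs is well understood. If a directed acyclic graph (DAG) is an independence map (I-map) of the true DAG, then covered arc reversals and arc deletions lead from the former to the latter through I-maps. This was conjectured by Meek (1997), proved in a special case by Kočka et al. (2001), and settled by Chickering (2002). It is the reason why the backward phase of greedy equivalence search (GES) does not stop too early.

Acid et al. (2005) observed that different DAGs can define the same classifier, and restricted the search to class-focused DAGs (C-DAGs). Mihaljević et al. (2018) restricted it further, to minimal class-focused DAGs (MC-DAGs). They argued that this space suits greedy search better and adapted GES to it with a Post-Delete operator, but gave no optimality guarantee. The closest guarantees we know of concern exact search among I-maps. Sugahara and Ueno (2021) obtain the true posterior asymptotically with augmented naive Bayes, under assumptions on the Markov blanket of the class, and Sugahara et al. (2026) obtain it with structures in which the class has no parents.

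A discriminative score, however, does not keep the search among I-maps. It accepts any structure whose errors cancel in the class posterior, and such a structure need not define the same classifier as any I-map. We call a structure *correct* if its errors cancel for every distribution of the true DAG. This differs from being able to represent the posterior with freely chosen parameters, as studied by Roos et al. (2005). We ask whether every correct MC-DAG can be simplified to the true one without losing correctness on the way.

Our contributions are the following. First, we answer this question affirmatively, for an arbitrary true DAG (Theorem 11). Second, we deduce that discriminative backward search among MC-DAGs is consistent. Third, we show that correctness is equivalent to Bayes optimality under zero-one loss for all distributions of the true DAG. We also show that the theorem needs both design choices of Mihaljević et al. (2018): it fails for C-DAGs, and it fails without Post-Delete.

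Section 2 fixes notation. Section 3 gives a combinatorial description of correctness, which Section 4 uses to prove the main theorem. Section 5 treats discriminative scores, Section 6 gives counterexamples, and Section 7 concludes.

## 2. Preliminaries

Let $\mathbf V$ consist of the class $C$ and $n$ predictors $\mathbf X$. Each variable has finitely many values, and at least two. Data are complete and distributions are strictly positive. We abbreviate $\mathbf S\cup\{Y\}$ and $\mathbf S\setminus\{Y\}$ to $\mathbf S+Y$ and $\mathbf S-Y$. The parents and children of $Y$ in a DAG $\mathcal G$ are $\mathbf{Pa}_{\mathcal G}(Y)$ and $\mathbf{Ch}_{\mathcal G}(Y)$, and its family is $\mathbf{Fa}_{\mathcal G}(Y)=\mathbf{Pa}_{\mathcal G}(Y)+Y$.

When $\mathcal G$ is fitted by relative frequencies to a growing sample from $P$, the fit converges to
$$P_{\mathcal G}(c,\mathbf x)=\prod_{Y\in\mathbf V}P(y\mid \mathbf{pa}_{\mathcal G}(y)).$$
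We say that $P$ is a *distribution of* $\mathcal G$ if $P_{\mathcal G}=P$. A DAG $\mathcal G$ is an *I-map* of $\mathcal H$ if every distribution of $\mathcal H$ is a distribution of $\mathcal G$. Two DAGs are *equivalent* if each is an I-map of the other. They are *classification-equivalent* if they give the same $P_{\mathcal G}(c\mid\mathbf x)$ for every $P$ (Acid et al., 2005).

An arc $X\to Y$ is *covered* if $\mathbf{Pa}_{\mathcal G}(Y)=\mathbf{Fa}_{\mathcal G}(X)$. Reversing it gives a DAG with the same $P_{\mathcal G}$ and the same number of parameters. Two DAGs are equivalent exactly when such reversals connect them (Chickering, 1995).

In a *C-DAG*, every arc ends at $C$ or at a child of $C$. In an *MC-DAG*, every arc ends at a child of $C$, so that
$$P_{\mathcal G}(c\mid\mathbf x)\propto P(c)\prod_{Y\in\mathbf{Ch}_{\mathcal G}(C)}P(y\mid\mathbf{pa}_{\mathcal G}(y)).\tag{1}$$

Any DAG $\mathcal H$ can be converted into a classification-equivalent MC-DAG (Mihaljević et al., 2018). List the parents of $C$ as $Z_1,\dots,Z_m$ and give $Z_t$ the parents $C,Z_1,\dots,Z_{t-1}$. Let the children of $C$ keep their parents, and give all other nodes none. We write $\mathbf M(\mathcal H)$ for the set of MC-DAGs obtained from all listings. Its members are equivalent to each other.

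We use two operators, each of which maps MC-DAGs to MC-DAGs.

- Reverse$(X,Y)$ reverses a covered arc $X\to Y$ between two predictors.
- Remove$(X,Y)$ deletes the arc $X\to Y$. If $X=C$, it also deletes all other arcs into $Y$.

Remove is the DAG form of the Delete and Post-Delete operators of Mihaljević et al. (2018).¹

From now on, $\mathcal H$ is the true DAG, which is arbitrary. Its conditional probability tables are $\boldsymbol\theta=(\theta_Y)_{Y\in\mathbf V}$. The set $\mathbf{An}(\mathbf S)$ consists of $\mathbf S$ and its ancestors *in $\mathcal H$*.

¹ Their Definition 10 acts on partially directed graphs, and it orients the undirected edges left at $Y$ instead of deleting them. On the complete graph over $\{C,A,B\}$, with $Y=B$, this can give $C-A\leftarrow B$, whose equivalence class contains no MC-DAG. Our results concern the operator as stated here.

## 3. Correct MC-DAGs

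Our object of study is a one-sided version of classification equivalence.

**Definition 1** *A DAG $\mathcal G$ is* correct *for $\mathcal H$ if $P_{\mathcal G}(c\mid\mathbf x)=P(c\mid\mathbf x)$ for all $c$, all $\mathbf x$ and every distribution $P$ of $\mathcal H$.*

Each factor in (1) is a ratio of marginals of $P$. We will break the marginals into irreducible pieces and record how the pieces cancel. The pieces are a form of the c-component factors of Tian and Pearl (2002), and the bookkeeping is in the spirit of the imsets of Studený (2005).

### 3.1 Blocks and steps

**Definition 2** *For $\mathbf S\subseteq\mathbf V$, let $\Gamma(\mathbf S)$ be the undirected graph on $\mathbf{An}(\mathbf S)$ with an edge for each arc $W\to Y$ of $\mathcal H$ such that $W\notin\mathbf S$ and $Y\in\mathbf{An}(\mathbf S)$. A* block *of $\mathbf S$ is a pair $b=(\mathbf T,\mathbf W)$, where the* body *$\mathbf T$ is a connected component of $\Gamma(\mathbf S)$ and $\mathbf W=\mathbf T\setminus\mathbf S$ is its set of* hidden *nodes. The* scope *of $b$ is $\mathrm{sc}(b)=(\mathbf T\cup\mathbf{Pa}_{\mathcal H}(\mathbf T))\setminus\mathbf W$. A* class block *is a block with $C$ in its scope.*

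Note that $\mathrm{sc}(b)\subseteq\mathbf S$, and that one pair can be a block of several sets. The edges within $\mathbf T$ come from the arcs from $\mathbf W$ to $\mathbf T$, so they depend only on $b$. The definition also gives the following fact.

(∗) Every node of $\mathbf T$ has a directed path to $\mathbf S$, possibly of length zero. Every such path stays in $\mathbf T$ up to and including its first node in $\mathbf S$.

Hence a block has no hidden nodes exactly when its body is a single node $Y$. We call this block *simple* and denote it by $[Y]$. Its scope is $\mathbf{Fa}_{\mathcal H}(Y)$. The blocks of $\mathbf V$ are the simple blocks.

Each block defines a function of the variables in its scope, and these functions factorize the marginals:
$$q_b=\sum_{\mathbf w}\prod_{Y\in\mathbf T}\theta_Y(y\mid\mathbf{pa}_{\mathcal H}(y)),\qquad P(\mathbf s)=\prod_{b\text{ block of }\mathbf S}q_b.\tag{2}$$
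Indeed, the nodes outside $\mathbf{An}(\mathbf S)$ sum out, and among the remaining tables each hidden node occurs only in those of its own component.

**Definition 3** *A* step *is a pair $(Y,\mathbf S)$ with $Y\notin\mathbf S$. It* produces *the blocks of $\mathbf S+Y$ that are not blocks of $\mathbf S$, and* consumes *the blocks of $\mathbf S$ that are not blocks of $\mathbf S+Y$. If $Y\in\mathbf{An}(\mathbf S)$, the step* splits, *and its* pivot *is the block of $\mathbf S$ whose body contains $Y$. Otherwise it* extends, *and its pivot is the block of $\mathbf S+Y$ whose body contains $Y$.*

By (2), $P(y\mid\mathbf s)$ is the product of $q_b$ over the produced blocks, divided by the product over the consumed ones.

**Proposition 4** *If $b$ is a block of $\mathbf S$ and $\mathrm{sc}(b)\subseteq\mathbf S'\subseteq\mathbf S$, then $b$ is a block of $\mathbf S'$. Moreover, a step $(Y,\mathbf S)$ with pivot $p$ has the following properties.*

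1. *Every block $b$ that it produces satisfies $Y\in\mathrm{sc}(b)\subseteq\mathbf S+Y$.*
2. *If it splits, it consumes $p$ and nothing else. The bodies of the produced blocks partition the body of $p$.*
3. *If it extends, it produces $p$ and nothing else. The bodies of the consumed blocks lie in the body of $p$ and omit $Y$.*
4. *If $\mathrm{sc}(p)-Y\subseteq\mathbf S'\subseteq\mathbf S$, then $(Y,\mathbf S')$ produces and consumes the same blocks as $(Y,\mathbf S)$.*

**Proof** Let $\mathbf T$ be the body of $b$. By (∗), $\mathbf T\subseteq\mathbf{An}(\mathbf S')\subseteq\mathbf{An}(\mathbf S)$. The sets $\mathbf S$ and $\mathbf S'$ agree on $\mathbf T\cup\mathbf{Pa}_{\mathcal H}(\mathbf T)$. Thus $\Gamma(\mathbf S)$ and $\Gamma(\mathbf S')$ have the same edges meeting $\mathbf T$, which proves the first claim. Applying it to $\mathbf S\subseteq\mathbf S+Y$ gives property 1.

Now let $p=(\mathbf T,\mathbf W)$. If the step splits, $\Gamma(\mathbf S+Y)$ is $\Gamma(\mathbf S)$ without the edges that come from arcs out of $Y$. These edges lie in $\mathbf T$, and $Y$ ceases to be hidden. This gives property 2, and shows that the produced blocks depend only on $p$ and $Y$.

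If the step extends, $Y$ has no child in $\mathbf{An}(\mathbf S+Y)$. So $p$ is the only block of $\mathbf S+Y$ with $Y$ in its scope, and all the others are blocks of $\mathbf S$. Since $\Gamma(\mathbf S)$ is an induced subgraph of $\Gamma(\mathbf S+Y)$, the consumed blocks are the components induced on $\mathbf T\cap\mathbf{An}(\mathbf S)$. This gives property 3. A directed path to $\mathbf S$ avoids $Y$, so by (∗),
$$\mathbf T\cap\mathbf{An}(\mathbf S)=\mathbf T\cap\mathbf{An}\big((\mathbf T\setminus\mathbf W)-Y\big).$$
Thus the consumed blocks depend only on $p$ and $Y$.

Finally, under the hypothesis of property 4, the first claim shows that $(Y,\mathbf S')$ is of the same kind as $(Y,\mathbf S)$ and has the same pivot. Property 4 follows. ■

### 3.2 Cancellation of blocks

We regard $q_b(\mathbf v)$, for an assignment $\mathbf v$ to $\mathbf V$, as a polynomial in the free parameters of $\boldsymbol\theta$. The next auxiliary fact lets us use unique factorization.

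**Proposition 5** *The polynomial $q_b(\mathbf v)$ is irreducible and involves exactly the tables of the body of $b$. If $q_b(\mathbf v)$ and $q_{b'}(\mathbf v')$ are proportional, then $b=b'$, and $\mathbf v$ and $\mathbf v'$ agree on $\mathrm{sc}(b)$.*

**Proof** A simple block gives a non-constant affine polynomial. Let $b=(\mathbf T,\mathbf W)$ be non-simple. Since $q_b(\mathbf v)$ has degree at most one in each table, the factors in any factorization involve disjoint sets of tables.

Take an arc $W\to Y$ with $W\in\mathbf W$ and $Y\in\mathbf T$. By (∗), it starts a directed path in $\mathbf T$ on which only the last node is not hidden. Call a node *on* if it takes its value in $\mathbf v$, and specialize the tables as follows. Nodes outside the path are uniform. The node $W$ is on with probability $\alpha$. The node $Y$ is on with probability $\beta$ if $W$ is on, and $\gamma$ otherwise. Each later node of the path is on exactly when its predecessor is.

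Then $q_b(\mathbf v)$ becomes a positive multiple of $\alpha\beta+(1-\alpha)\gamma$, which is not of the form $f(\alpha)g(\beta,\gamma)$. So $\theta_W$ and $\theta_Y$ both occur, and in the same factor. As $\mathbf T$ is connected, one factor holds all its tables. This proves the first claim.

Proportional polynomials therefore have the same body. For $Y$ in that body, set all rows of $\theta_Y$ to one distribution $\mu$ and make the other tables uniform. The polynomial becomes constant if $Y$ is hidden, and proportional to $\mu(y)$ otherwise. This identifies $\mathbf W$ and the values on $\mathbf T\setminus\mathbf W$. If $X\notin\mathbf T$ is a parent of $Y\in\mathbf T$, then only the rows of $\theta_Y$ with $X$ at its value in $\mathbf v$ occur, and at least one does. This identifies the remaining values on the scope. ■

The *steps of an MC-DAG* $\mathcal G$ are the pairs $(Y,\mathbf{Pa}_{\mathcal G}(Y))$ for $Y\in\mathbf{Ch}_{\mathcal G}(C)+C$. We identify each step with its node. The step of $C$ consumes nothing and produces one block $b_0$, with body $\mathbf{An}(\{C\})$ and scope $\{C\}$.

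**Definition 6** *For a class block $b$, let $e_b$ be the number of steps of $\mathcal G$ that produce $b$, minus the number that consume it, minus one if $b$ is simple. The MC-DAG $\mathcal G$ is* balanced *if every $e_b$ is zero.*

**Proposition 7** *An MC-DAG $\mathcal G$ is correct if and only if it is balanced. If it is not balanced, its posterior differs from the true one for Lebesgue-almost all $\boldsymbol\theta$.*

**Proof** Fix $\mathbf x$ and two classes $c\ne c'$. By (1) and (2),
$$\frac{P_{\mathcal G}(c\mid\mathbf x)}{P_{\mathcal G}(c'\mid\mathbf x)}=R\cdot E,\qquad R=\frac{P(c\mid\mathbf x)}{P(c'\mid\mathbf x)},\qquad E=\prod_{\text{class blocks }b}\left(\frac{q_b(c,\mathbf x)}{q_b(c',\mathbf x)}\right)^{e_b}.\tag{3}$$
If $\mathcal G$ is balanced, then $E=1$. By Proposition 5, the polynomials in $E$ are irreducible and pairwise non-proportional. So if some $e_b\neq0$, then $E$ is a non-constant rational function, and it equals one only on a null set. ■

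In particular, correctness does not depend on how many values the variables have, and it can be checked in polynomial time.

## 4. Reducing a correct MC-DAG

Call Remove$(X,Y)$ *safe* if $Y$ is independent of $X$ given $\mathbf{Pa}_{\mathcal G}(Y)-X$ in every distribution of $\mathcal H$. A safe Remove either leaves the factor of $Y$ in (1) unchanged, or drops a factor that does not depend on $c$. Thus neither a safe Remove nor a Reverse changes the posterior at any distribution of $\mathcal H$.

We first give a condition under which a safe Remove exists, and then show how reversals bring it about. In this section a *child* is a child of $C$ in the current MC-DAG, and $p_Y$ is the pivot of the child $Y$.

### 4.1 Remove operators

We always have $\mathrm{sc}(p_Y)+Y\subseteq\mathbf{Fa}_{\mathcal G}(Y)$. Call $\mathcal G$ *tight* if equality holds for every child $Y$. In a tight MC-DAG every $p_Y$ is a class block.

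**Proposition 8** *An MC-DAG that is not tight admits a safe Remove.*

**Proof** Some child $Y$ has a parent $X\notin\mathrm{sc}(p_Y)$. By property 4 of Proposition 4, dropping $X$ changes neither the produced nor the consumed blocks. By (2), it does not change the conditional distribution of $Y$. ■

### 4.2 Reverse operators

Property 1 of Proposition 4 has two consequences for the steps of an MC-DAG.

(A) If $Y$ produces a block and $Z$ consumes it, then $Y\to Z$ is an arc, because $Y$ lies in the scope and the scope lies in $\mathbf{Pa}_{\mathcal G}(Z)$.

(B) No block is produced twice, because two producers would be parents of each other.

Call an extending child *settled* if its pivot is simple, and *open* otherwise. An open child introduces hidden nodes that later steps must eliminate. We move it past those steps, one at a time.

**Proposition 9** *At most $n^2$ Reverse operators turn a correct MC-DAG into one that is not tight or has no open child.*

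**Proof** Suppose that $\mathcal G$ is correct and tight and has an open child. Fix a topological order of $\mathcal G$, and let $Y$ be the last open child in it. It produces the non-simple class block $p=p_Y$. By balance, some child $Z$ consumes $p$, and by (A), $Y\to Z$ is an arc.

If $Z$ extended, the body of its pivot would strictly contain that of $p$, by property 3. Then $Z$ would be an open child later than $Y$. So $Z$ splits, and $p_Z=p$ by property 2. Tightness now gives
$$\mathbf{Pa}_{\mathcal G}(Z)=\mathrm{sc}(p)=\mathbf{Fa}_{\mathcal G}(Y).$$
Thus $Y\to Z$ is covered. Reverse it, and move $Z$ to just before $Y$ in the order. The order is topological for the new graph, since the new parents of $Z$ are the old parents of $Y$.

The child $Y$ still extends. Indeed, $Z$ lies in the body of $p$, so in $\mathcal H$ it is an ancestor of $Y$ or of an old parent of $Y$. If $Y$ were an ancestor of $Z$ in $\mathcal H$, the first case would give a cycle, and the second would contradict that $Y$ extended.

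Only the steps of $Y$ and $Z$ have changed, and neither was settled before. So the number of settled children has not fallen. Either $Y$ is now settled and that number has grown, or $Y$ is again the last open child and has fewer nodes after it. Repeat while the graph is tight and has an open child. The number of settled children grows at least once in every $n$ reversals, so the process stops within $n^2$ reversals. ■

It remains to deal with the hidden nodes of $b_0$, which exist when $C$ has parents in $\mathcal H$.

**Proposition 10** *Let $\mathcal G$ be a correct and tight MC-DAG with no open child. Then either $\mathcal G\in\mathbf M(\mathcal H)$, or fewer than $n$ Reverse operators make it non-tight.*

**Proof** A settled child $Y$ consumes nothing and produces $[Y]$. By tightness, it has the same parents in $\mathcal G$ as in $\mathcal H$, so $Y\in\mathbf{Ch}_{\mathcal H}(C)$. All other children split. List them in topological order as $Z_1,\dots,Z_m$, and write $\mathbf A=\mathbf{An}(\{C\})$. Since $\mathbf A$ contains no node of $\mathbf{Ch}_{\mathcal H}(C)$, a class block with body in $\mathbf A$ has $C$ in its body.

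We claim that each $Z_t$ consumes $b_{t-1}$ and produces exactly one class block $b_t$, whose body contains $C$ and lies in $\mathbf A$. Assume this for all smaller indices. The pivot of $Z_t$ is a non-simple class block. By balance and (A), an earlier step produces it, so it is one of $b_0,\dots,b_{t-1}$. By balance and (B), it is consumed only once. Since $b_0,\dots,b_{t-2}$ are consumed by $Z_1,\dots,Z_{t-1}$, the pivot is $b_{t-1}$. The bodies produced by $Z_t$ partition the body of $b_{t-1}$, and exactly one of them contains $C$. This proves the claim.

By (A), no step consumes $b_m$. Balance then forces it to be simple, so $b_m=[C]$. Balance also requires $[Y]$ to be produced for every $Y\in\mathbf{Ch}_{\mathcal H}(C)$. This block is none of the $b_t$, so $Y$ is settled. Hence the settled children are exactly $\mathbf{Ch}_{\mathcal H}(C)$.

Let $\mathbf S_t=\{C,Z_1,\dots,Z_t\}$. By tightness, $\mathbf{Pa}_{\mathcal G}(Z_t)=\mathrm{sc}(b_{t-1})$. If $\mathrm{sc}(b_t)=\mathbf S_t$ for all $t$, then $\mathbf S_m=\mathbf{Fa}_{\mathcal H}(C)$ and $\mathcal G\in\mathbf M(\mathcal H)$.

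Otherwise, take the least $t$ with $\mathrm{sc}(b_t)\ne\mathbf S_t$. Then $\mathbf{Pa}_{\mathcal G}(Z_r)=\mathbf S_{r-1}$ for all $r\le t$, and $b_t$ is a block of $\mathbf S_t$. Its scope contains $C$ and $Z_t$, so it omits some $Z_s$ with $s<t$. Reverse the arcs $Z_s\to Z_{s+1},\dots,Z_s\to Z_t$ in this order. Each is covered when its turn comes, and $Z_s$ ends with the parents $\mathbf S_t-Z_s$.

By Proposition 4, $b_t$ is also a block of $\mathbf S_t-Z_s$. Both $\mathbf S_t$ and $\mathbf S_t-Z_s$ lie in $\mathbf A$, so $b_t$ is the only class block of either. The new step of $Z_s$ therefore neither produces nor consumes a class block. Its pivot is thus not a class block, and the graph is not tight. ■

### 4.3 The full reduction

**Theorem 11** *Let $\mathcal H$ be any DAG. An MC-DAG $\mathcal G$ is correct for $\mathcal H$ if and only if a sequence of Reverse and safe Remove operators leads from $\mathcal G$ to a member of $\mathbf M(\mathcal H)$. All graphs in the sequence are correct MC-DAGs, and $O(n^4)$ operators suffice.*

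**Proof** The members of $\mathbf M(\mathcal H)$ are correct and the operators preserve the posterior. So every graph in such a sequence is correct.

Conversely, let $\mathcal G$ be correct. By Propositions 9 and 10, at most $n^2+n$ reversals lead to a member of $\mathbf M(\mathcal H)$ or to a non-tight graph. In the latter case, apply the safe Remove of Proposition 8 and start again. Each Remove lowers the number of arcs, which is at most $n(n+1)/2$ initially. ■

Up to equivalence, the members of $\mathbf M(\mathcal H)$ are therefore the only correct MC-DAGs with the fewest arcs, and the only ones with the fewest parameters. Neither operator raises the largest number of parents, so the theorem also holds within any space of MC-DAGs with bounded in-degree.

Meek's conjecture is the case in which $C$ is a parent of every predictor. Let $\mathcal G_0$ be an I-map of $\mathcal H_0$, and add $C$ as a parent of all nodes to obtain $\mathcal G$ and $\mathcal H$. Then $\mathcal G$ is correct and $\mathbf M(\mathcal H)=\{\mathcal H\}$. The sequence removes no arc out of $C$, as such an arc could not be restored. So it takes $\mathcal G_0$ to $\mathcal H_0$ by covered reversals and single arc deletions.

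## 5. Discriminative scoring

Let $\hat P$ be the empirical distribution of $N$ independent observations from a distribution $P$ of $\mathcal H$. Let $d(\mathcal G)$ be the number of free parameters of $\mathcal G$. Consider the score
$$s_N(\mathcal G)=\sum_{i=1}^N\log\hat P_{\mathcal G}(c^{(i)}\mid\mathbf x^{(i)})-\lambda_N\,d(\mathcal G),$$
where $\lambda_N\to\infty$ and $\lambda_N/N\to0$. The choice $\lambda_N=\frac12\log N$ gives the conditional minimum description length score (see Grossman and Domingos, 2004). The *backward neighbours* of $\mathcal G$ are the graphs obtained by applying one Remove to an MC-DAG equivalent to $\mathcal G$.

**Proposition 12** *For almost all $\boldsymbol\theta$, the following holds with probability tending to one. Every search among MC-DAGs that starts at a correct one, makes only improving moves, and continues while some backward neighbour improves the score, ends in the equivalence class of $\mathbf M(\mathcal H)$. This class is the unique maximizer of $s_N$ among MC-DAGs.*

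**Proof** For a positive distribution $Q$, let
$$L_{\mathcal G}(Q)=\sum_{c,\mathbf x}Q(c,\mathbf x)\log\frac{Q(c\mid\mathbf x)}{Q_{\mathcal G}(c\mid\mathbf x)}.$$
This function is smooth and non-negative, and it vanishes exactly when the two posteriors agree. With probability tending to one, $\hat P$ is positive. Then $s_N(\mathcal G)$ equals $-NL_{\mathcal G}(\hat P)-\lambda_Nd(\mathcal G)$ plus a term that does not depend on $\mathcal G$.

If $\mathcal G$ is correct, $P$ is an interior minimum of $L_{\mathcal G}$. Hence $NL_{\mathcal G}(\hat P)=O(N\|\hat P-P\|^2)$ is bounded in probability. If $\mathcal G$ is not correct, then $L_{\mathcal G}(\hat P)\to L_{\mathcal G}(P)>0$ for almost all $\boldsymbol\theta$, by Proposition 7. There are finitely many MC-DAGs. So, with probability tending to one, every correct MC-DAG outscores every incorrect one, and among correct ones fewer parameters give a higher score.

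On this event the search visits only correct MC-DAGs. If the current one is not equivalent to the members of $\mathbf M(\mathcal H)$, the sequence of Theorem 11 contains a Remove. The first Remove gives a correct backward neighbour with fewer parameters, so the search does not stop. Both claims follow. ■

A complete MC-DAG is always a correct starting point. So is any member of $\mathbf M(\mathcal G')$, where $\mathcal G'$ is an I-map of $\mathcal H$, such as the large-sample output of the forward phase of ordinary GES (Chickering, 2002).

Mihaljević et al. (2018) scored structures by accuracy, and a wrong posterior can give optimal decisions at particular distributions (Domingos and Pazzani, 1997). One might thus expect more structures to be optimal under zero-one loss than are correct. When optimality is required for all distributions of $\mathcal H$, there are no more.

**Proposition 13** *An MC-DAG $\mathcal G$ is correct if and only if, for every distribution $P$ of $\mathcal H$ and every $\mathbf x$, some class maximizes both $P(\cdot\mid\mathbf x)$ and $P_{\mathcal G}(\cdot\mid\mathbf x)$.*

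**Proof** A correct $\mathcal G$ clearly has this property. Let $\mathcal G$ be incorrect, and fix $\mathbf x,c,c'$ as in (3). We will find parameters at which $c$ and $c'$ tie as the only most probable classes while $E\ne1$.

Let $\mathcal A$ be the set of class blocks with $e_b\neq0$ that have $C$ in their body. Every set containing $C$ has exactly one block with $C$ in its body, so $\sum_{b\in\mathcal A}e_b=0$. Hence $\mathcal A$ is empty or contains a non-simple block.

Let $r$ range over the assignments to $\mathbf{Pa}_{\mathcal H}(C)$, with $r_0$ the one in $\mathbf x$. Put $u_r=\theta_C(c\mid r)$ and $u'_r=\theta_C(c'\mid r)$. For $b\in\mathcal A$,
$$q_b(c,\mathbf x)=\sum_r a_{b,r}u_r,\qquad q_b(c',\mathbf x)=\sum_r a'_{b,r}u'_r.$$
The coefficients depend only on the other tables. They are non-negative, and positive at $r_0$. If $b$ is non-simple, $C$ has a hidden parent in $b$, so $a_{b,r}>0$ for some $r\ne r_0$ as well.

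If $\mathcal A$ is empty, $E$ does not involve $\theta_C$, and we fix the other tables so that $E\neq1$. Otherwise, we fix them so that the vectors $(a_{b,r})_r$, for $b\in\mathcal A$, are pairwise non-proportional. Almost every choice does this. If not, we would have the polynomial identity $a_{b',r_0}q_b(c,\mathbf x)=a_{b,r_0}q_{b'}(c,\mathbf x)$ for some $b\ne b'$. By Proposition 5, $q_b(c,\mathbf x)$ would then divide $a_{b,r_0}$, which is non-zero and does not involve $\theta_C$.

Give every class other than $c,c'$ probability $\varepsilon$ in every row of $\theta_C$. Let $\sigma$ be the remaining mass, so that $u'_r=\sigma-u_r$. Choose $u_{r_0}$ so that $R=1$. For small $\varepsilon$, the only maximizers of $P(\cdot\mid\mathbf x)$ are $c$ and $c'$, whatever the other $u_r$ are.

Suppose $\mathcal A$ is not empty, and regard $E$ as a function of these other $u_r$. For $b\in\mathcal A$, the functions $q_b(c,\mathbf x)$ are affine and pairwise non-proportional, with positive constant terms and non-negative slopes. At least one is non-constant. The functions $q_b(c',\mathbf x)$ have positive constant terms and non-positive slopes, so they cannot cancel it. Hence we can choose the $u_r\in(0,\sigma)$ with $E\ne1$.

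In both cases we now have $R=1\neq E$. A small change of $u_{r_0}$ puts $R$ and $RE$ on opposite sides of one. Then one of $c,c'$ is the unique maximizer of $P(\cdot\mid\mathbf x)$, while $P_{\mathcal G}$ strictly prefers the other. ■

## 6. Counterexamples

The first example shows that Theorem 11 covers structures that Meek's conjecture does not. The other three show that it and Proposition 12 cannot be extended in the obvious ways.

**A correct MC-DAG need not be classification-equivalent to an I-map.** Let $\mathcal H$ be $C\to A_1\leftarrow S_1\to S_2\to A_2\leftarrow C$. Let $\mathcal G$ be naive Bayes with the added arcs $S_1\to A_1$ and $S_2\to A_2$. It is correct, because $P(s_i\mid c)=P(s_i)$.

Suppose that an I-map $\mathcal G'$ of $\mathcal H$ is classification-equivalent to $\mathcal G$, and take $\mathcal M\in\mathbf M(\mathcal G')$. Each of $\mathcal G$ and $\mathcal M$ is correct for the other, so by Theorem 11 they have the same adjacencies. Thus $S_1$ and $S_2$ are adjacent to $C$ in $\mathcal G'$. They are also adjacent to each other, as $\mathcal G'$ is an I-map. Whichever node of this triangle comes last in $\mathcal G'$, the construction of $\mathcal M$ joins $S_1$ and $S_2$. They are not joined in $\mathcal G$, a contradiction.

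**The reduction fails for C-DAGs.** Let $\mathcal H$ be naive Bayes with $n\ge2$. Let $\mathcal G$ be the C-DAG in which every predictor is a parent of $C$. It is correct and has no covered arc. Deleting an arc makes it ignore a relevant predictor, and adding an arc does not give a C-DAG. With binary variables, a search by these moves through correct C-DAGs is left with $2^n+n$ parameters instead of $2n+1$.

**The reduction fails without Post-Delete.** Let $\mathcal H$ be $C\to A\to B$. The complete MC-DAGs are correct, and so is the MC-DAG whose only arc is $C\to A$. None of the three MC-DAGs with two arcs is correct. Naive Bayes produces the block $(\{A,B\},\{A\})$ without consuming it, $C\to A\leftarrow B$ consumes it without producing it, and $C\to B\leftarrow A$ does not produce $[A]$. So two arcs must be deleted at once.

**A discriminative forward phase need not reach a correct MC-DAG.** Let $\mathcal H$ be complete over binary $C,A,B$, so that only complete MC-DAGs are correct. Let $C$ be uniform, let $A$ copy $C$ with probability $3/4$, and let $B$ copy $A$ with probability $1-\varepsilon$.

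As $\varepsilon\to0$, the posterior of $c$ given $A=B=c$ tends to $3/4$ under $P$ and under both one-arc MC-DAGs. It tends to $9/10$ under naive Bayes and to $1/2$ under the other two-arc MC-DAGs. All these posteriors stay bounded away from zero on the event $A\ne B$, whose probability vanishes. So, for small $\varepsilon$, every two-arc MC-DAG has a larger $L_{\mathcal G}(P)$ than either one-arc MC-DAG. The inequalities persist on an open set of distributions. There, in large samples, single insertions scored by $s_N$ never take the empty graph beyond one arc.

## 7. Conclusion

Every MC-DAG that gives the true class posterior, or just optimal decisions, for all distributions of a DAG can be reduced to the MC-DAG of that DAG without changing the posterior. This extends Meek's conjecture from joint distributions to classifiers and makes discriminative backward search consistent. It also gives a precise sense in which MC-DAGs are a better search space than C-DAGs.

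The consistency result is asymptotic and needs a correct starting point. As in GES, a state may have exponentially many backward neighbours. Finite-sample bounds, real-valued predictors, and hidden variables in the Markov blanket of the class are left for future work.
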